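# SHARP LOWER BOUNDS FOR HYBRID INCREMENTAL GRADIENT METHODS ON RESHUFFLED LEAST SQUARES PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertsekas joined the least mean squares (LMS) method to steepest descent by a one-parameter family of methods. We determine the best accuracy that this family can reach in $K$ cycles on linear least squares problems, when its parameter and stepsize are scheduled arbitrarily in advance and the data are randomly reshuffled at each cycle. Suppose that the data blocks have a common Hessian, that their number is at least twice the condition number $\kappa$, and that the initial error is at the level where LMS oscillates. If at most $N$ cycles may be individually unstable, the optimal worst-case mean square error has order $(N+1)^{-4}K^{-3}\exp(-\Theta(\max\{K/\kappa,\sqrt{NK/\kappa}\}))$. For unrestricted schedules and $K\le\sqrt\kappa$, this is $K^{-7}$. The lower bound also covers all divisions of the cycles into batches, and the upper bound extends to unequal, uniformly bounded Hessians when the data set is polynomially large. For a common Hessian we also find the optimal rate under adversarial reordering, and we construct an example showing that both lower bounds fail if all cycles use the same order.

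**Key words.** incremental gradient methods, least squares, lower bounds, random reshuffling, Chebyshev polynomials

**AMS subject classifications.** 65K05, 65F20, 90C25, 90C60

## 1. Introduction.

The subject of this paper is the problem

$$
\begin{aligned}&\text{minimize}\quad f(x)=\sum_{i=1}^m f_i(x),\qquad f_i(x)=\tfrac12x'Q_ix-b_i'x,\\&\text{subject to}\quad x\in\Re^n,\end{aligned}\tag{1}
$$

where $m\ge2$, the matrices $Q_i$ are symmetric positive semidefinite, and $Q=\sum_iQ_i$ is positive definite. The functions $f_i$ are called *data blocks*. Let $x^*$ be the solution and let $g_i=\nabla f_i(x^*)$, so that $\sum_ig_i=0$. We choose the units of $f$ and $x$ so that, for some $\kappa\ge2$,

$$
I\preceq Q\preceq\kappa I,\qquad \sum_{i=1}^m\|g_i\|^2\le1.\tag{2}
$$

The problem is *homogeneous* if $Q_i=Q/m$ for all $i$. The letters $c$ and $C$ denote positive absolute constants, whose values may change from line to line.

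Bertsekas [Ber97] proposed methods in which a cycle through the data takes $x^k$ to $x^{k+1}=\psi_m$, where

$$
\psi_0=x^k,\qquad\psi_i=x^k-\alpha\sum_{j=1}^iw_{ij}\nabla f_{\pi(j)}(\psi_{j-1}),\quad i=1,\dots,m.\tag{3}
$$

Here $\alpha\ge0$ is a stepsize, the permutation $\pi$ is the order of processing (always the identity in [Ber97]), and

$$
w_{ij}=\frac{1+\mu+\dots+\mu^{i-j}}{1+\mu+\dots+\mu^{m-j}}.\tag{4}
$$

The value $\mu=0$ gives LMS, and the limit $\mu=\infty$ gives steepest descent. He proved linear convergence when $\alpha$ is a small constant and $\mu$ grows geometrically. His aim was to retain the early speed of LMS as well. This raises the question of how much the best sequence of pairs $(\alpha,\mu)$ can achieve.

We allow all weights satisfying

$$
1\ge w_{i1}\ge\dots\ge w_{ii}\ge0,\qquad w_{m1}=\dots=w_{mm}=1.\tag{5}
$$

The weights (4) qualify, since $1-w_{ij}=(\mu^{i+1}+\dots+\mu^m)/(\mu^j+\dots+\mu^m)$ for $0<\mu<\infty$. So does any division of a cycle into batches, equal or not: take $w_{ij}=1$ if a batch ends at one of the positions $j,\dots,i$, and $w_{ij}=0$ otherwise.

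A *schedule* specifies the stepsize $\alpha_k$ and the weights of each cycle $k=0,\dots,K-1$ in advance. Under *random reshuffling*, the orders $\pi_k$ are independent and uniformly distributed.

*Example 1.* Let $n=1$ and $f_i(x)=(q/2m)(x+mg_i/q)^2$, where $\sum_ig_i=0$. Then $x^*=0$, and $f$ has curvature $q$. Define the $m\times m$ matrix $W$ by $W_{ij}=w_{i-1,j}/m$ for $j<i$, and $W_{ij}=0$ otherwise. Let $\mathbf 1$ be the vector of ones. The gradients $y_j$ computed in (3) satisfy $(I+\alpha qW)y=(qx^k/m)\mathbf 1+(g_{\pi(j)})_j$. Consequently

$$
x^{k+1}=p(q)x^k-\alpha\sum_{j=1}^mr_j(q)g_{\pi(j)},\tag{6}
$$

where

$$
r(q)=(I+\alpha qW')^{-1}\mathbf 1,\qquad p(q)=1-\frac{\alpha q}{m}\sum_{j=1}^mr_j(q).\tag{7}
$$

We call the polynomial $p$ the *multiplier* of the cycle. For steepest descent, $p=1-\alpha q$ and the sum in (6) vanishes. For LMS, $p=(1-\alpha q/m)^m$ and $r_j=(1-\alpha q/m)^{m-j}$.

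A rough calculation indicates what to expect. At $q=1$, a reshuffled LMS cycle adds an error of order $\alpha^2$. Used alone, $K$ such cycles need $\alpha\approx1/K$, which gives a mean square error of $K\alpha^4\approx K^{-3}$. Now add $J$ long steepest descent steps, chosen to handle the curvatures up to $J^2$. They amplify larger curvatures by at most $e^{2q/J}$, and LMS cycles with $\alpha\approx1/(JK)$ suffice to offset this. The error then becomes $J^{-4}K^{-3}$.

In an eigenbasis of $Q$, every homogeneous problem separates into copies of Example 1. We call a cycle *stable* if $|p(q)|\le1$ for $1\le q\le\kappa$. Any cycle whose repetition converges on all problems satisfying (2) is stable.

Existing lower bounds mostly concern LMS itself, and we quote them in the units (2). For constant stepsizes, Safran and Shamir [SaS20] obtained squared errors of order $K^{-3}+1/(mK^2)$ under random reshuffling, $K^{-2}$ with a single shuffle, and $m/K^2$ with a worst-case fixed order; see also [GOP19], [RGP20]. For $K$ below the condition number, the cost error with a constant stepsize can decay as slowly as $1/K$ [SaS21], [KCY25]. The lower bounds for strongly convex sums tabulated in the recent survey [Emm27] all assume a constant stepsize. On the side of upper bounds, growing batches give a linear rate [FrS12], and reversing the order in alternate cycles improves the term $K^{-3}$ to $K^{-5}$, up to logarithms, when $K$ is well above $\kappa$ [RLP22].

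In this paper we treat all schedules at once. Suppose that at most $N$ of the $K$ cycles are unstable, where $0\le N\le K$, and put

$$
J=N+1,\qquad\rho=\max\left\{K/\kappa,\ \sqrt{NK/\kappa}\right\}.
$$

For homogeneous problems with $m\ge2\kappa$ and $\|x^0-x^*\|\le1$, and for $K\ge288$, we show that the best worst-case mean square error under random reshuffling lies between

$$
\frac{c\,e^{-C\rho}}{J^4K^3}\qquad\text{and}\qquad\frac{C\,e^{-c\rho}}{J^4K^3}.\tag{8}
$$

Thus no variation of $\mu$ among stable cycles improves on the order $K^{-3}$ during the first $\kappa$ cycles. With no stability requirement, the exact order during the first $\sqrt\kappa$ cycles is $K^{-7}$. The two values $\mu=0$ and $\mu=\infty$ suffice to attain (8).

Section 2 proves the lower bound, which is our main result, and its counterpart for adversarial orders. Section 3 gives matching schedules and treats unequal Hessians. Section 4 shows that a fixed order permits a cancellation that defeats both lower bounds.

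## 2. The lower bound.

In all proofs we translate the origin so that $x^*=0$. Let $p_k$ and $r^k$ be the quantities (7) for cycle $k$. For $r\in\Re^m$ with mean $\bar r$, write $\operatorname{sd}(r)^2=m^{-1}\sum_j(r_j-\bar r)^2$. Define

$$
P_k=\prod_{l=k}^{K-1}p_l,\qquad a_k(q)=|P_{k+1}(q)|\,\alpha_k\operatorname{sd}\big(r^k(q)\big),
$$

with $P_K=1$.

Consider Example 1 with $\sum_ig_i^2=G^2$. The sum $\sum_jr_jg_{\pi(j)}$ has modulus at most $\sqrt m\,G\operatorname{sd}(r)$. For a uniformly random $\pi$, it has mean zero and variance $\frac m{m-1}G^2\operatorname{sd}(r)^2$. Hence for arbitrary orders

$$
|x^K|\le|P_0x^0|+\sqrt m\,G\sum_ka_k,\tag{9}
$$

and under random reshuffling

$$
E|x^K|^2=|P_0x^0|^2+\frac m{m-1}G^2\sum_ka_k^2.\tag{10}
$$

PROPOSITION 2.1. *Let $m\ge2$, $\kappa\ge2$, $K\ge1$, and $0\le N\le K$. Consider schedules of $K$ cycles of the form (3), (5), of which at most $N$ are unstable.*

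(a) *There is a single homogeneous problem satisfying (2), with dimension $O(K)$ and $\|x^0-x^*\|=1$, on which every such schedule has, under random reshuffling,*

$$
E\|x^K-x^*\|^2\ge\frac{c\,e^{-C\rho}}{J^4K^3}.
$$

(b) *For every such schedule there are a one-dimensional homogeneous problem satisfying (2), with $|x^0-x^*|=\sqrt m$, and orders $\pi_0,\dots,\pi_{K-1}$ for which*

$$
|x^K-x^*|^2\ge\frac{c\,m\,e^{-C\rho}}{J^4K^2}.
$$

*Proof.* We measure how incremental a cycle is by a single number $\tau$. Let $v_j=\sum_iW_{ij}$ and set

$$
\nu=\max_j\min\{j/m,\ v_j\},\qquad\tau=\alpha\nu.
$$

By (5), $v_j$ is nonincreasing in $j$, and $v_j\le(m-j)/m$. The first lemma shows that $\tau$ bounds both the error that a cycle must introduce and its advantage over one step of steepest descent.

LEMMA 2.1. *Every cycle has the following properties.*

(a) *For all $q>0$ and all real $a$,*

$$
\frac\alpha m\sum_j|r_j(q)-a|\ge\frac1{16}\min\{\tau^2q,\ 1/q\}.
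$$

(b) *We have $p=UH$, where $U$ and $H$ are real polynomials with $U(0)=H(0)=1$, $\deg U\le1$, and $|H(q)|\le e^{18\tau|q|}$ for all complex $q$.*

(c) *If the cycle is stable and $\tau\le1/16$, then $|p(q)|\le e^{(66\tau+4/\kappa)|q|}$ for all complex $q$.*

*Proof.* Put $z=\alpha q$.

(a) We may assume $\tau>0$. Let $\delta=(z/m)\sum_j|r_j-a|$ and $t=\min\{\nu z,1\}$. The claim is that $\delta\ge t^2/16$, so we may also assume $\delta\le t/16$. From $r=\mathbf 1-zW'r$ and $0\le W_{ij}\le1/m$ we get

$$
|r_j-1+zav_j|\le\delta\qquad\text{for all }j.\tag{11}
$$

At least $\nu m$ indices have $v_j\ge\nu$. For each $y\in[0,1]$, at least $ym$ indices have $v_j\le y$.

Suppose that $|a|\ge1/2$. We can form at least $\nu m/2$ disjoint pairs $(i,j)$ with $v_i\ge\nu$ and $v_j\le\nu/2$. By (11), each pair has $|r_i-r_j|\ge z\nu/4-2\delta\ge z\nu/8$. Summing over the pairs gives $\delta\ge(z\nu)^2/16$.

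Suppose that $|a|<1/2$, and take $y=\min\{1,1/(2z)\}$. If $v_j\le y$, then (11) gives $r_j-a\ge\frac12-\frac14-\frac1{16}\ge\frac18$. Hence $\delta\ge zy/8\ge t/16$.

(b) We have $p=1-zR(z)$, where $R(z)=\sum_{l\ge0}M_l(-z)^l$, $M_0=1$, and

$$
M_l=\frac1m\sum_{j_0<\dots<j_l}W_{j_1j_0}\cdots W_{j_lj_{l-1}}.
$$

The indices with $v_j>\nu$ form an initial segment $1,\dots,s$, with $s\le\nu m$ and $s<m$. For $j>s$ we have $W_{ij}\le W_{i,s+1}$, and $\sum_iW_{i,s+1}\le\nu$.

Consider the terms in which exactly $h$ of $j_0,\dots,j_{l-1}$ are at most $s$. Bound the first $h$ matrix entries by $1/m$, and bound each remaining entry $W_{ij}$ by $W_{i,s+1}$. There are at most $ms^h/h!$ choices of $j_0,\dots,j_h$, and the sum over the remaining indices is at most $\nu^{l-h}/(l-h)!$. Therefore

$$
0\le M_l\le\sum_{h=0}^l\frac{\nu^h}{h!}\frac{\nu^{l-h}}{(l-h)!}=\frac{(2\nu)^l}{l!}.
$$

In particular,

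$$
|R(z)-1|\le e^{2\nu|z|}-1,\qquad|p|\le e^{(1+2\nu)|z|}.\tag{12}
$$

If $\nu\ge1/16$, we can take $U=1$. Otherwise $R(2)\ge2-e^{1/4}>1/2$, so $z_0R(z_0)=1$ for some $z_0\in(0,2)$. Take $U=1-z/z_0$. Then

$$
H=z_0\,\frac{zR(z)-z_0R(z_0)}{z-z_0}.
$$

The constant coefficient of $H$ is 1. For $i\ge1$, the coefficient of $z^i$ has modulus at most

$$
z_0\sum_{l\ge i}M_lz_0^{l-i}\le2e^{1/4}\frac{(2\nu)^i}{i!}\le\frac{(6\nu)^i}{i!}.
$$

Thus $|H|\le e^{6\nu|z|}$.

(c) At $q_0=\min\{\kappa,1/(16\tau)\}\in[1,\kappa]$, (12) gives $R(\alpha q_0)\ge1/2$. Stability then forces $\alpha\le4/q_0\le4/\kappa+64\tau$. Substitute this into the second inequality of (12). □

The second lemma provides the spectrum of the hard problem. Placing eigenvalues at Chebyshev extremal points is a classical device for polynomials of bounded degree; see [Nem92]. Here we must also accommodate a factor of arbitrary degree.

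LEMMA 2.2. *Let $d\ge1$ be an integer and let $\Lambda\ge2$. There is a probability measure $\omega$, supported on $O(d)$ points of $[1,\Lambda]$, such that*

$$
\int|UH|\,d\omega\ge\tfrac12e^{-219d/\sqrt\Lambda}
$$

*for all real polynomials $U,H$ with $U(0)=H(0)=1$, $\deg U\le d$, and $|H(q)|\le e^{d|q|/\Lambda}$ for all complex $q$.*

*Proof.* Let $\omega_1$ be uniform on the set $X=\{\Lambda/2+i\Lambda/(16d):1\le i\le8d\}$. For any $4d$ points of $X$, the moduli of the Lagrange basis polynomials have a sum, on $[0,\Lambda]$, of at most

$$
\sum_{i=0}^{4d-1}\frac{(16d)^{4d-1}}{i!\,(4d-1-i)!}\le e^{32d}.
$$

Interpolate $H$ at such a set of points. By Cauchy's estimate on circles of radius $4\Lambda$, the interpolation error at 0 is at most $e^{5d}4^{-4d}<3/4$. Since $H(0)=1$, we cannot have $|H|<e^{-32d}/4$ at all $4d$ points.

It follows that $|H|\ge e^{-32d}/4$ on at least $4d$ points of $X$. Interpolating $U$ there yields

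$$
\max_{[0,\Lambda]}|U|\le32d\,e^{64d}\int|UH|\,d\omega_1.
$$

Let $\tilde H$ be the Taylor polynomial of $H$ at 0 of degree $72d$. Cauchy's estimate on $|q|=e\Lambda$ gives $|H-\tilde H|\le2e^{-69d}$ on $[0,\Lambda]$. Since $64d\le e^{5d}$,

$$
\max_{[0,\Lambda]}|UH-U\tilde H|\le\int|UH|\,d\omega_1.\tag{13}
$$

Let $T_j$ denote the Chebyshev polynomial of degree $j$. Map the extremal points of $T_{73d}$ affinely from $[-1,1]$ to points $q_i\in[1,\Lambda]$, and let $L_i$ be the corresponding Lagrange basis. The numbers $L_i(0)$ alternate in sign, so

$$
\Gamma:=\sum_i|L_i(0)|=T_{73d}\Big(\frac{\Lambda+1}{\Lambda-1}\Big)\le\Big(\frac{\sqrt\Lambda+1}{\sqrt\Lambda-1}\Big)^{73d}\le e^{219d/\sqrt\Lambda}.
$$

Let $\omega_2$ give mass $|L_i(0)|/\Gamma$ to $q_i$. The polynomial $U\tilde H$ has degree at most $73d$ and equals 1 at 0, so $\int|U\tilde H|\,d\omega_2\ge1/\Gamma$. By (13), the measure $\omega=(\omega_1+\omega_2)/2$ has the required property. □

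We now complete the proof of the proposition. Put

$$
\xi=\frac1J+\frac K\kappa,\qquad\Lambda=\max\Big\{2,\frac J{2\xi}\Big\},\qquad d=\lceil66\xi\Lambda\rceil,\qquad\theta=\frac1{256J^2K}.
$$

Since $J\le2K$, we have $\Lambda\le\min\{\kappa,2J^2\}$. In particular $1/\Lambda\ge\theta$. We also have $d\ge N$. The inequalities $\xi\le1+\rho$ and $J\xi\le(1+\rho)^2$ give $d/\sqrt\Lambda\le C(1+\rho)$. Take $\omega$ from Lemma 2.2, and let $\eta\ge ce^{-C\rho}$ be the lower bound in that lemma. Neither depends on the schedule.

Suppose that $\sum_{l\ge k}\tau_l^2\le\theta$. Then $\sum_{l\ge k}\tau_l\le1/(16J)$. Apply Lemma 2.1(b) to the unstable cycles and Lemma 2.1(c) to the stable ones. This gives $P_k=UH$ with $\deg U\le N$ and $|H(q)|\le e^{66\xi|q|}\le e^{d|q|/\Lambda}$. Therefore

$$
\sum_{l\ge k}\tau_l^2\le\theta\quad\Longrightarrow\quad\int|P_k|\,d\omega\ge\eta.\tag{14}
$$

Define

$$
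\tilde a_k=|P_{k+1}|\min_a\frac{\alpha_k}m\sum_j|r_j^k-a|,\qquad F=|P_0|+\sum_k\tilde a_k.
$$

By Lemma 2.1(a), on $[1,\Lambda]$ we have $a_k\ge\tilde a_k\ge|P_{k+1}|\min\{\tau_k^2,\theta\}/16$.

If $\sum_l\tau_l^2\le\theta$, then (14) applies to $P_0$. Otherwise let $k$ be the largest index with $\sum_{l\ge k}\tau_l^2>\theta$. Then (14) applies to $P_{l+1}$ for every $l\ge k$, and $\sum_{l\ge k}\min\{\tau_l^2,\theta\}\ge\theta$. In both cases,

$$
\int F\,d\omega\ge\eta\theta/16.\tag{15}
$$

Let $\gamma\in\Re^m$ have $\lfloor m/2\rfloor$ entries $m^{-1/2}$, the same number of entries $-m^{-1/2}$, and one zero entry if $m$ is odd. Then $(m-1)/m\le\|\gamma\|^2\le1$.

(a) Let $Q$ be the diagonal matrix of the support points of $\omega$. Let $x^0$ be the vector of the square roots of their masses, and let $g_i=\gamma_ix^0$. By (10), the Cauchy–Schwarz inequality, and (15),

$$
E\|x^K\|^2\ge\int\Big(P_0^2+\sum_ka_k^2\Big)d\omega\ge\frac{(\eta\theta/16)^2}{K+1}.
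$$

This is the asserted bound.

(b) Choose $q\in[1,\Lambda]$ with $F(q)\ge\eta\theta/16$, and use Example 1 with $g=\gamma$ and $x^0=\sqrt m$. Assigning the positive entries of $\gamma$ to the largest entries of $r^k$, and the negative entries to the smallest, gives

$$
\sum_jr_j^k\gamma_{\pi_k(j)}=m^{-1/2}\min_a\sum_j|r^k_j-a|.
$$

The reverse assignment changes the sign. We can therefore choose the orders so that all contributions to $x^K$ have the same sign. Then $|x^K|=\sqrt m\,F(q)$. □

The problem in part (a) is chosen before the schedule. The bound therefore holds even for stepsizes and weights tuned with full knowledge of the data.

## 3. Schedules that attain the bound.

We state the upper bounds in terms of the cost. Since $\|x-x^*\|^2\le2(f(x)-f(x^*))$, they match Proposition 2.1 for both measures of error.

PROPOSITION 3.1. *Let $K\ge288$, $0\le N\le K$, and $m\ge2\kappa$. There is a schedule of $K$ LMS and steepest descent cycles, depending only on $\kappa$, $K$, and $N$, which has at most $N$ unstable cycles and the following properties for problems satisfying (2).*

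(a) *If the problem is homogeneous, then under random reshuffling*

$$
E\big[f(x^K)-f(x^*)\big]\le\frac{Ce^{-c\rho}}{J^4K^3}\big(\|x^0-x^*\|^2+1\big).
$$

(b) *If the problem is homogeneous, then for all orders*

$$
f(x^K)-f(x^*)\le\frac{Ce^{-c\rho}}{J^4K^2}\big(\|x^0-x^*\|^2+m\big).
$$

(c) *The bound in (a) holds without homogeneity if, for some $\beta\ge\kappa$, we have $\|Q_i\|\le\beta/m$ for all $i$ and $m\ge\beta^{14}K^{38}$.*

*Proof.* We use Chebyshev stepsizes [You53] in a recursive order of the type introduced by Lebedev and Finogenov [LeF71]; see also [AGZ21]. The geometric progression of stages is in the spirit of step decay [GKKN19].

For $\phi\in(0,\pi)$ and $j$ a power of two, define a list of angles $\mathcal L(j,\phi)$ as follows. Let $\mathcal L(1,\phi)=(\phi)$, and let $\mathcal L(2j,\phi)$ be $\mathcal L(j,\phi/2)$ followed by $\mathcal L(j,\pi-\phi/2)$.

Let $d$ be a power of two, $\ell$ a multiple of $d$, and $\lambda\ge1$. Put $\Lambda=d^2\lambda$. A *sweep* with parameters $(d,\ell,\lambda)$ consists of $d$ groups of $\ell/d$ LMS cycles, all with stepsize

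$$
\alpha=\frac2{\ell d\lambda},
$$

with one steepest descent cycle between each two consecutive groups. These $d-1$ *long steps* have stepsizes $1/(\Lambda\sin^2(\phi/2))$, where $\phi$ runs in order through $\mathcal L(1,\pi/2),\mathcal L(2,\pi/2),\dots,\mathcal L(d/2,\pi/2)$. Since $\alpha\kappa\le m$, the LMS multipliers lie in $[0,e^{-\alpha q}]$ for $0<q\le\kappa$. Thus only the long steps can be unstable.

LEMMA 3.1. *Let $0<q\le\kappa$. The product of the multipliers over a final segment of a sweep has modulus at most 1. Over any consecutive segment it has modulus at most $4\kappa d^4$. Over the whole sweep its square is at most $1/2$ if $q\ge\lambda$.*

*Proof.* Put $y=1-2q/\Lambda$. The long step with angle $\phi$ has multiplier $(y-\cos\phi)/(1-\cos\phi)$. By induction, the product over $\mathcal L(j,\phi)$ equals

$$
\frac{T_j(y)-\cos\phi}{1-\cos\phi}.
$$

For $0\le q\le\Lambda$, its modulus is at most $(\pi/\phi)^2$, and at most 1 if $\phi\ge\pi/2$. The second half of every list has parameter at least $\pi/2$. By induction, every proper final segment of a list is therefore bounded by 1.

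Every segment of $\mathcal L(j,\phi)$ is bounded by $j^4(\pi/\phi)^2$. For a segment within one half, this follows by induction. A segment meeting both halves is a final segment of the first half followed by a segment of the second, so it is bounded by $4(\pi/\phi)^2\cdot4(j/2)^4$. For the complete sequence of long steps, final segments are thus bounded by 1 on $[0,\Lambda]$, and all segments by $d^4$. This proves the first two claims for $q\le\Lambda$.

Let $q>\Lambda$. By the extremal property of Chebyshev polynomials, a polynomial of degree $i$ that is bounded by $B$ on $[0,\Lambda]$ is bounded by $B(4q/\Lambda)^i$ at $q$. Each complete LMS group contributes a factor of at most $e^{-2q/\Lambda}\le\Lambda/(4q)$. In a final segment, every long step is followed by a complete group. In any segment, this holds for all long steps except possibly the last. The first two claims follow.

For the third claim, if $q\ge\Lambda/2$, the first group contributes at most $e^{-1}$ and the remainder at most 1. If $\lambda\le q\le\Lambda/2$, write $y=\cos\vartheta$. The product over the long steps is

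$$
\cos\vartheta\cos2\vartheta\cdots\cos(d\vartheta/2)=\frac{\sin d\vartheta}{d\sin\vartheta},
$$

and $d^2\sin^2\vartheta\ge2d^2q/\Lambda\ge2$. □

The schedule has two phases. Let $\ell=2^s$ be the largest power of two not exceeding $K/288$. Let $d$ be the largest power of two not exceeding $\min\{\ell,1+N/144\}$. Then $\ell\ge cK$ and $d\ge cJ$.

The first phase consists of stages $t=-s,\dots,s$. Stage $t$ comprises 24 sweeps with parameters

$$
d_t=\max\{1,2^{-|t|}d\},\qquad\ell_t=2^{-|t|}\ell,\qquad\lambda_t=256^{\max\{t,0\}}.\tag{16}
$$

This phase has at most $144\ell\le K/2$ cycles and at most $72(d-1)\le N/2$ long steps. In the following estimates, $P_k$ and $a_k$ refer to this phase alone.

Let $S_t(q)$ be the squared multiplier of stage $t$, and let $\hat q=\max\{q,1\}$. We claim that

$$
\hat q^{\,3}\prod_{u=t}^sS_u(q)\le2^{24t}\tag{17}
$$

for $1\le q\le\kappa$, and also for $0<q<1$ if $t\ge0$. For $t=s$, this follows from $S_s\le e^{-96q/\lambda_s}$. For $t<s$, it is immediate when $q<\lambda_t$. When $q\ge\lambda_t$, it follows by backward induction, since $S_t\le2^{-24}$.

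An LMS cycle with stepsize $\alpha$ has $1-\alpha q\le r_j\le1$ and $\sum_jr_j^2\le m/(\alpha q)$. Hence $\operatorname{sd}(r)\le\min\{\alpha q,1,(\alpha q)^{-1/2}\}$. For an LMS cycle in stage $t<s$, Lemma 3.1 and (17) give

$$
\sqrt{\hat q}\,a_k\le\frac{4\cdot2^{12(t+1)}}{(\ell_td_t\lambda_t)^2}\le\frac{C\,2^{4|t|+12t-16\max\{t,0\}}}{(\ell d)^2}.
$$

The exponent of 2 on the right is nonpositive. In stage $s$ the stepsize is $\alpha=2\ell^{-8}$, so $\sqrt{\hat q}\,a_k\le\sqrt{2\alpha}=2\ell^{-4}$. Long steps have $a_k=0$. Consequently, for $1\le q\le\kappa$,

$$
\sqrt{\hat q}\,a_k(q)\le\frac C{(\ell d)^2}\quad\text{for all }k,\qquad qP_0(q)^2\le\ell^{-24}.\tag{18}
$$

The bound on $a_k$ also holds for $0<q<1$ in the stages $t\ge0$. Substituting (18) into (9) and (10), and summing over an eigenbasis, gives (a) and (b) at the end of the first phase, without the factor $e^{-c\rho}$.

The second phase supplies that factor. Let $d_*$ be the largest power of two not exceeding

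$$
\rho\kappa/K=\max\{1,\sqrt{N\kappa/K}\}\le\sqrt\kappa.
$$

Perform $\lfloor\rho/24\rfloor$ sweeps with parameters $(d_*,\,d_*\lceil2\kappa/d_*^2\rceil,\,1)$, replacing each LMS cycle by steepest descent with the same stepsize. That stepsize $\alpha$ is at most $1/\kappa$. The multipliers therefore still lie in $[0,e^{-\alpha q}]$, and Lemma 3.1 applies. Each sweep at least halves $f(x)-f(x^*)$, whether or not the problem is homogeneous.

Each of these sweeps has at most $6\kappa/d_*\le12K/\rho$ cycles, for a total of at most $K/2$. There are no long steps if $d_*=1$, and at most $d_*\rho/24\le N/24$ otherwise. Any unused cycles are given stepsize zero. This proves (a) and (b).

For (c), we compare the problem with the homogeneous one having the same $Q$ and $g_i$. Write $\|Y\|_{L^2}=(E\|Y\|^2)^{1/2}$ and $\epsilon=14\beta^2m^{-1/4}$.

LEMMA 3.2. *Under the assumptions of (c), apply one LMS cycle to both problems, with the same starting point $x$, stepsize $\alpha\le2$, and uniformly random order. The results differ by at most $\epsilon(\|x\|+2)$ in $L^2$.*

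*Proof.* Put $R=\|x\|+2$ and $A=I-\alpha Q/m$. The homogeneous iterates are

$$
u_j=A^jx-\alpha\sum_{l\le j}A^{j-l}g_{\pi(l)}.
$$

Since $0\preceq A\preceq I$, the variance formula preceding (9) gives $\|u_j\|_{L^2}\le R$. Exchanging two given positions of $\pi$ changes $u_j$ by at most $4/\sqrt m$ in $L^2$.

Let $D_i=Q_i-Q/m$, so that $\|D_i\|\le\beta/m$ and $\sum_iD_i=0$. Put $Y_j=D_{\pi(j)}u_{j-1}$ and $Z_j=Y_1+\dots+Y_j$. Fix $i<j$, and let $\pi^t$ be $\pi$ with positions $j$ and $t$ exchanged. Each $\pi^t$ is uniformly distributed, so

$$
E[Y_i'Y_j]=\frac1m\sum_{t=1}^mE\big[Y_i(\pi^t)'D_{\pi(t)}u_{j-1}(\pi^t)-Y_i(\pi)'D_{\pi(t)}u_{j-1}(\pi)\big].
$$

Here we have used that the subtracted terms sum to zero. For $t\ne i$ we have $\pi^t(i)=\pi(i)$, and the summand has modulus at most $8(\beta/m)^2R/\sqrt m$. For $t=i$, its modulus is at most $2(\beta/m)^2R^2$. Thus $|E[Y_i'Y_j]|\le6(\beta/m)^2R^2/\sqrt m$, and

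$$
E\|Z_j\|^2\le7\beta^2R^2/\sqrt m.
$$

The difference of the two iterates satisfies $\delta_j=(I-\alpha Q_{\pi(j)})\delta_{j-1}-\alpha Y_j$, with $\delta_0=0$. Equivalently,

$$
\delta_j+\alpha Z_j=(I-\alpha Q_{\pi(j)})(\delta_{j-1}+\alpha Z_{j-1})+\alpha^2Q_{\pi(j)}Z_{j-1}.
$$

Since $\|I-\alpha Q_i\|\le1$, we obtain $\|\delta_m\|_{L^2}\le(2+4\beta)\max_j\|Z_j\|_{L^2}\le\epsilon R$. □

In the first phase we can now write

$$
x^{k+1}=p_k(Q)x^k+\zeta^k+\delta^k.
$$

Here $\zeta^k$ is the additive term of the homogeneous problem, so $\|\zeta^k\|_{L^2}\le2$. Since $\pi_k$ is independent of $x^k$, Lemma 3.2 gives $\|\delta^k\|_{L^2}\le\epsilon B$, where $B=2+\max_k\|x^k\|_{L^2}$ and the maximum is over the first phase. Both terms vanish for long steps.

By Lemma 3.1, all products of consecutive multipliers are bounded by $M=4\beta K^4$. With $R_0=\|x^0\|+2$, it follows that

$$
B\le2+KMR_0+KM\epsilon B.
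$$

The assumption on $m$ gives $KM\epsilon\le1/2$, so $B\le4KMR_0$.

Products that extend to the end of the phase are bounded by 1. At that point, the iterates of the two problems therefore differ in $L^2$ by at most

$$
K\epsilon B\le224\,\beta^{-1/2}K^{-7/2}R_0.
$$

As $Q\preceq\beta I$, the expected cost error is at most twice that of the homogeneous problem, plus $CK^{-7}R_0^2$. Since $J\le2K$, applying the second phase proves (c). □

When $N=0$, the schedule runs LMS with nonincreasing stepsizes and then changes once to steepest descent. Among stable schedules, a single change of $\mu$ is thus optimal up to the constants in (8).

## 4. The case of a fixed order.

Both parts of Proposition 2.1 let the order change between cycles. This hypothesis cannot be removed. With a fixed order, as in [Ber97], LMS cycles with equal stepsizes add identical errors, and long steps can make these errors cancel.

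PROPOSITION 4.1. *Let $m\ge2\kappa$, and let $K$ exceed a suitable absolute constant. There is a schedule of $K$ LMS and steepest descent cycles, depending only on $K$, with the following property. For every homogeneous problem satisfying (2), and every order that is used in all cycles,*

$$
\|x^K-x^*\|^2\le\frac{C\log^8K}{K^8}\big(\|x^0-x^*\|^2+m\big).
$$

*If this order is drawn uniformly at random, the same bound holds in expectation with $m$ replaced by 1.*

*Proof.* In each eigencoordinate,

$$
x^K=P_0x^0-\sum_jV_jg_{\pi(j)},\qquad V=\sum_kP_{k+1}\alpha_kr^k.
$$

By the facts preceding (9), it suffices to show that $|P_0|$ and $\operatorname{sd}(V)$ are $O(K^{-4}\log^4K)$, uniformly on $[1,\kappa]$.

Let $h=\lfloor K/4\rfloor$ and $\lambda=h/10\ge1$. For $i=h,h-1,\dots,1$, perform a steepest descent cycle with stepsize $5/i$, followed by an LMS cycle with stepsize $\alpha=5/h$. Put $y=5q-1\ge4$, and let $A$ be the LMS multiplier. Then $A\ge0$ and $1-\alpha q\le A\le e^{-(y+1)/h}$. The last $l$ pairs of cycles have the multiplier

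$$
A^l\prod_{i=1}^l\Big(1-\frac{y+1}i\Big)=\binom yl(-A)^l.
$$

The accumulated error of this phase is therefore that of one LMS cycle multiplied by

$$
\Sigma=\sum_{l<h}\binom yl(-A)^l,
$$

which is a partial sum of the binomial series for $(1-A)^y$.

For $u\ge0$ we have $\sum_l|\binom ul|\le2^{u+1}$. Indeed, the sum is at most 2 for $u<1$, and Pascal's rule at most doubles it when $u$ increases by 1. For $l\ge h$ we also have $|\binom yl|\le y^4(h-3)^{-4}|\binom{y-4}{l-4}|$. Hence

$$
\sum_{l\ge h}\Big|\binom yl\Big|A^l\le\frac{y^4\,2^{y-3}e^{-y}}{(h-3)^4}\le\frac C{h^4}.
$$

It follows that the multiplier of the whole phase is $O(h^{-4})$ and that $|\Sigma|\le C$. For $q\le\lambda$ we have $\alpha q\le1/2$, so

$$
(1-A)^y\le(\alpha q)^y\le\Big(\frac{y+1}h\Big)^42^{4-y}\le\frac C{h^4}.
$$

Thus $|\Sigma|\le Ch^{-4}$ for $q\le\lambda$.

It remains to treat the curvatures above $\lambda$. Take $d=\ell=2^s$ in (16), with $s$ as large as possible subject to $48\ell(s+2)\le K/2$. Then $\ell\ge cK/\log K$. Run stage 0 a total of $s+1$ times, and then run stages $1,\dots,s$, dividing all stepsizes by $\lambda$. Give any unused cycles stepsize zero.

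By Lemma 3.1 at curvature $q/\lambda$, this second phase has a multiplier of modulus at most 1, and at most $\ell^{-12}$ when $q\ge\lambda$. Hence $|P_0|\le Ch^{-4}$, and the first phase contributes $O(K^{-4})$ to $\operatorname{sd}(V)$. The bound (18) for the stages $t\ge0$ shows that each cycle of the second phase contributes at most $C/(\lambda\ell^4)$. These contributions sum to $O(K^{-4}\log^4K)$. □

For unrestricted schedules on homogeneous problems with $m\ge2\kappa$, and for large $K\le\sqrt\kappa$, shuffling once is therefore better than reshuffling at every cycle. For LMS with a constant stepsize, the comparison goes the other way [SaS20], [RGP20]. We have no matching lower bound for a fixed order, and the optimal exponent in that case remains open.

## 5. Implementation and scope.

The schedules above are explicit and need no more storage than steepest descent. Their purpose is to locate the limits of the family (3). The constants are large, the exponents in Proposition 3.1(c) have not been optimized, and we report no computational experience. Three further points bear on the interpretation of the results.

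(1) The starting distances in Proposition 2.1 are those at which the fast early phase of LMS ends. On a homogeneous problem with $m\ge2\kappa$, a reshuffled LMS cycle with $\alpha=1$ gives

$$
E\|x^{k+1}-x^*\|^2\le e^{-2}E\|x^k-x^*\|^2+\tfrac12.
$$

With an arbitrary order it gives $\|x^{k+1}-x^*\|\le e^{-1}\|x^k-x^*\|+\sqrt m/2$. A more distant starting point thus costs only logarithmically many additional cycles, independently of $\kappa$.

(2) The lower bounds are proved on homogeneous data, the case that [Ber97] identifies as especially favorable to incremental processing. They therefore apply to every larger class of problems. The upper bounds are proved only for quadratic data blocks.

(3) The lower bounds concern the last iterate of (3), with one scalar stepsize per cycle. They do not cover matrix scaling, or rules that react to the realized orders or iterates, such as the progress test for increasing $\mu$ in [Ber97]. Nor do they cover methods that carry gradient information from one cycle to the next, such as those of [BHG07] and [JoZ13], which obtain linear convergence through additional storage.
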